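\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{dsfont}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\PP}{\mathsf{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\tx}{\mathsf{tx}}
\newcommand{\rtx}{\mathsf{rtx}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Largest Gain of Value over Age of Information\\in Certainty-Equivalent Control with Hybrid ARQ}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a sensor can gain by looking at its measurements when it chooses between a fresh transmission and a retransmission. The plant is a time-invariant Gauss--Markov process with a long-run average quadratic cost. The channel runs a hybrid automatic repeat request protocol with ideal acknowledgments, at most $\omega$ attempts per packet, and error rates that do not increase with the attempt number. The controller is certainty equivalent and predicts linearly from the newest delivered packet. The gain is the optimal cost of signal-independent (age-based) switching divided by that of signal-dependent (value-based) switching. Let $\rho$ be the spectral radius of the plant and $r$ the number of eigenvalues of modulus $\rho$. If $\rho>1$ and these eigenvalues are semisimple, we prove that the largest gain is $\Theta(\rho^{4\omega/(r+2)})$ over Markov fading channels and $\Theta(\omega^{2/r})$ over channels without fading. Without assuming semisimplicity, we prove that the gain is bounded over all Markov fading channels and all $\omega$ if and only if $\rho\le1$. All constants depend only on the plant and the cost weights.
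\end{abstract}

\section{Introduction}
In a control loop closed by a \emph{hybrid automatic repeat request (HARQ) protocol}, the receiver combines successive attempts to send the same packet. After a failure, the sensor can repeat the old packet, which is now easier to decode, or replace it with a fresh one. An \emph{age-based} sensor makes this choice from time stamps, acknowledgments, and the channel state. A \emph{value-based} sensor also uses the realized measurements. The second design is far more expensive, since its dynamic program has a continuous state whose dimension grows with that of the plant. One would therefore like to know how much it can improve the control cost.

Soleymani, Baras, and G\"und\"uz~\cite{source} introduced value-based switching for control with HARQ, arguing that rules based only on age can degrade performance. They did not quantify the degradation. In the present article, we find its exact worst-case order under the controller they proposed. The answer depends on a feature specific to retransmission: the sensor watches the plant while a packet is in service, and may drop that packet. For an unstable plant, this lets the sensor search for a packet that will remain an accurate predictor for an unusually long time.

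\subsection{Related Work}
Age-optimal HARQ was studied in~\cite{ceran}. Signal-independent HARQ policies for remote estimation, including Markov fading, were developed in~\cite{huang,nadeem}, and age-optimal preemption under general delays in~\cite{li}. The closest work to ours is~\cite{source}, which characterizes signal-dependent switching through a Bellman equation, with the signaling effect neglected. The relation between value and age was also examined in~\cite{relation}.

Quantitative comparisons are known for sampling problems. For a Wiener process, event-triggered sampling improves on periodic sampling at the same rate by a factor of three~\cite{astrom}, and multidimensional integrators were treated in~\cite{andren}. Optimal signal-aware and signal-agnostic samplers were found for the Wiener process with random delay~\cite{sun}, for the Ornstein--Uhlenbeck process~\cite{ornee}, and for unreliable channels~\cite{pan}. These models do not let the sensor abandon a packet in service. We are not aware of an earlier worst-case bound on the gain when it can.

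Our proofs borrow several ideas. Describing an unstable process by a stable backward process appears in~\cite{sahai}. One of our selection rules is the Cayley--Moser rule~\cite{moser}. Running an adaptive policy on a private sample of the randomness is standard in the study of adaptivity gaps~\cite{gupta}. The proof for $\rho\le1$ is a good-$\lambda$ argument in the manner of~\cite{bg}.

\subsection{Contributions and Outline}
We consider time-invariant plants under the controller of~\cite{source}. (I) For unstable plants with semisimple dominant eigenvalues, we show that the largest gain under Markov fading is exponential in the attempt limit, and we determine it up to a constant factor. (II) For the same plants, we show that it is polynomial without fading, again with matching bounds. (III) For plants with spectral radius at most one, we bound the gain uniformly over all channels. The main technical step is to convert an arbitrary value-based policy into an age-based one. Under fading, the converted policy follows a simulated signal and resamples it whenever imitation would become expensive, while keeping the law of the simulation dominated by four times the true law.

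Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:main} states the results. Section~\ref{sec:num} gives an example, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\boldsymbol{x}_{p:q}$ for $(x_p,\dots,x_q)$. The relation $X\lesssim Y$ means $X\le cY$, where $c$ depends only on the plant and the cost weights, and never on the channel, the attempt limit, the policy, or the horizon. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. The constants $c_0,c_1,\dots$ are of the same kind.

\section{Problem Statement}\label{sec:problem}
The plant and the sensor obey
\begin{align*}
x_{k+1}=Ax_k+Ba_k+w_k,\qquad y_k=Cx_k+v_k,
\end{align*}
where $x_k\in\mathbb{R}^n$, and $w_k$, $v_k$ are independent centered Gaussian white noises with covariances $W,V\succ0$. The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable. The initial state is independent of the noises and centered Gaussian, with the stationary prediction covariance $M$. The encoder's Kalman filter is then
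\begin{align*}
\check x_k=A\check x_{k-1}+Ba_{k-1}+\xi_k,\qquad \xi_k=K\nu_k,
\end{align*}
with $\check x_{-1}=0$ and $a_{-1}=0$. The innovations $\nu_k$ are i.i.d.\ nondegenerate Gaussian vectors, and $A-KCA$ is stable.

In slot $k$, the encoder either sends a new packet containing $\check x_k$ ($u_k=\tx$), or repeats the packet that failed in slot $k-1$ ($u_k=\rtx$). A new packet permanently replaces the old one, and each packet is sent at most $\omega$ times. The fading state $\theta_k$ is a finite Markov chain, independent of the plant's randomness and known to the encoder at time $k$. Given the past, a packet generated at time $g$ fails in slot $k$ with probability $\lambda(k-g,\theta_k)$, independently of everything else. The function $\lambda(s,\theta)$ is nonincreasing in $s$. The outcome $\gamma_k$ is acknowledged without error. A channel is \emph{static} if $\theta_k$ is constant.

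A success in slot $k$ is a \emph{delivery at time} $k+1$. Let $g_k$ be the generation time of the newest packet delivered by time $k$, with $g_0=-1$, and let $\alpha_k=k-g_k\ge1$ be the age. The decoder is that of \cite[Thm.~2]{source}. It obtains $\hat x_k$ by propagating $\check x_{g_k}$ through the noiseless dynamics, and applies
\begin{align}\label{eq:controller}
a_k=-L\hat x_k .
\end{align}
Here $L$ is the stationary linear-quadratic gain for weights $Q,R\succ0$, and $S$ will denote the corresponding Riccati solution. Thus
\begin{align*}
\check x_k-\hat x_k=e_{g_k,k},\qquad e_{g,k}:=\sum_{t=g+1}^{k}A^{k-t}\xi_t .
\end{align*}

A switching policy $\pi$ chooses $u_k$ from $\boldsymbol{y}_{0:k}$, $\boldsymbol{\theta}_{0:k}$, the past inputs, decisions, and outcomes, and a private random seed. It is \emph{signal independent} if it uses neither the measurements nor the inputs. Its costs are
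\begin{align*}
\Upsilon_N(\pi)=\frac{1}{N+1}\E\Big[&\sum_{k=0}^{N}\big(x_k^\top Qx_k+a_k^\top Ra_k\big)\\
&+x_{N+1}^\top Sx_{N+1}\Big]
\end{align*}
and $\Upsilon(\pi)=\limsup_N\Upsilon_N(\pi)$. For a channel on which some policy has finite cost, the \emph{gain} is
\begin{align*}
G=\frac{\inf\{\Upsilon(\pi):\pi\text{ signal independent}\}}{\inf\{\Upsilon(\pi):\pi\text{ arbitrary}\}}\ge1 .
\end{align*}
We seek the suprema $G_{\mathrm{fad}}(\omega)$ and $G_{\mathrm{sta}}(\omega)$ of $G$ over all channels, and over all static channels, with attempt limit $\omega$.

\section{Main Results}\label{sec:main}
Let $\rho$ be the spectral radius of $A$. An eigenvalue is \emph{dominant} if its modulus is $\rho$. Let $r$ be the number of dominant eigenvalues, counted with algebraic multiplicity. Recall that an eigenvalue is semisimple if its Jordan blocks have size one.

\begin{theorem}\label{thm:fading}
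Suppose that $\rho>1$.

(a) If the dominant eigenvalues are semisimple, then for every channel and every policy $\pi$ there is a signal-independent policy $\pi'$ such that
\begin{align*}
\Upsilon_N(\pi')\lesssim\rho^{4\omega/(r+2)}\,\Upsilon_N(\pi)\quad\text{for all }N .
\end{align*}

(b) Whether or not they are semisimple,
\begin{align*}
G_{\mathrm{fad}}(\omega)\gtrsim\rho^{4\omega/(r+2)} .
\end{align*}
In particular, $G_{\mathrm{fad}}(\omega)\asymp\rho^{4\omega/(r+2)}$ in the semisimple case.
\end{theorem}
\begin{IEEEproof}
See Appendix parts B and C.
\end{IEEEproof}

\begin{theorem}\label{thm:static}
If $\rho>1$ and the dominant eigenvalues are semisimple, then
\begin{align*}
G_{\mathrm{sta}}(\omega)\asymp\omega^{2/r} .
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Appendix parts D and E.
\end{IEEEproof}

\begin{theorem}\label{thm:stable}
Suppose that $\rho\le1$. For every channel and every policy $\pi$, there is a signal-independent policy $\pi'$ such that $\Upsilon_N(\pi')\lesssim\Upsilon_N(\pi)$ for all $N$. This remains true if $\pi'$ uses \eqref{eq:controller} while $\pi$ is paired with any causal controller that observes only the delivered packets, their generation and delivery times, and the fading.
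\end{theorem}
\begin{IEEEproof}
See Appendix part F.
\end{IEEEproof}

Theorems~\ref{thm:fading} and~\ref{thm:stable} have the following immediate consequence.

\begin{corollary}
We have $\sup_\omega G_{\mathrm{fad}}(\omega)<\infty$ if and only if $\rho\le1$. Moreover, if $\rho\le1$ or the dominant eigenvalues are semisimple, then under \eqref{eq:controller} signal-dependent and signal-independent switching achieve finite cost on exactly the same channels.
\end{corollary}

\begin{remark}
The exponents have the following origin. For $\rho>1$, the squared error caused by a packet of age $j$ is about $\rho^{2j}|Z|^2$, where $Z$ is an $r$-dimensional Gaussian vector determined mostly by the first few innovations after the packet was generated. By choosing among $m$ packets, the sensor can reduce $\E|Z|^2$ to order $m^{-2/r}$. On a static channel, it can make use of about $\omega$ candidates. Fading can force it to accept one additional delay of $\omega-1$ slots among $m$ packets, at a place of its choice. The gain is then about $\min\{m^{2/r},\rho^{2\omega}/m\}$, whose maximum over $m$ has order $\rho^{4\omega/(r+2)}$. The upper bounds show that no other mechanism does better.
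\end{remark}

\begin{remark}
The theorems concern the worst channel for a fixed plant, and the gain on a particular channel can be much smaller. For $\rho>1$, we make no claim about decoders that infer the state from the switching decisions. This is the signaling effect that \cite{source} also sets aside.
\end{remark}

\section{Numerical Results}\label{sec:num}
A large gain can occur with a single retransmission, as the following closed-form example shows. Take $A=10$, set $B,C,Q,R,W,V$ equal to one, and let $\omega=2$. The fading has period $2m+2$. In slot $0$ every packet is decoded, in slots $3,\dots,2m$ only a second attempt is decoded, and in the other slots nothing is decoded.

The packets generated at times $2,\dots,2m-1$ can be delivered, but no two consecutive ones can. The best signal-independent schedules deliver the packets $0,2,\dots,2l$ and then $2l+3,2l+5,\dots,2m-1$, for some $l\in\{0,\dots,m-1\}$. The age reaches $4$ exactly once per period. A signal-dependent sensor can choose $l$ by optimally stopping the independent variables $e_{2l,2l+2}^2$.

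Put $\varphi_j=\sum_{i<j}A^{2i}$. In units of $\E\xi_0^2$, the expected sum of $(\check x_k-\hat x_k)^2$ over a period is
\begin{align*}
1+m(\varphi_2+\varphi_3)+\varphi_2(1+A^4\mu).
\end{align*}
Here $\mu=1$ for the first sensor and $\mu=\mu_m$ for the second, where $\mu_1=1$, $\mu_{j+1}=\E\min\{X^2,\mu_j\}$, and $X$ is standard normal. For $m=8$ we get $\mu_8\approx0.0905$, and the two sums are about $1.092\times10^6$ and $1.731\times10^5$. The policy-independent part of $\Upsilon$ is less than $10^{-5}$ of either cost. Hence $G>6$.

\section{Conclusions}\label{sec:concl}
This article quantified the largest advantage of value over age in certainty-equivalent control with HARQ. The advantage is bounded when $\rho\le1$. For unstable plants with semisimple dominant eigenvalues, it has order $\omega^{2/r}$ without fading and $\rho^{4\omega/(r+2)}$ with fading, although the set of channels with finite cost does not change. The exact orders for unstable plants with defective dominant eigenvalues remain open.

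\section*{The Appendix}
\subsection*{A. Preliminary Lemmas}
Put $\beta=\rho^2$. A \emph{start} is a time $t$ with $u_t=\tx$. Every delivery time is a start, and any $\omega$ consecutive times contain a start. The \emph{signal} $\sigma$ consists of all innovations and seeds. Let $\mathcal F_k$ be generated by the seeds, $\boldsymbol{\nu}_{0:k}$, $\boldsymbol{\theta}_{0:k}$, and $\boldsymbol{\gamma}_{0:k-1}$, and let $\mathcal G_k$ be generated by $\mathcal F_k$ and the entire signal. Since the channel's randomness is independent of $\sigma$, fixing $\sigma$ in any policy gives a signal-independent policy.

Define
\begin{align*}
\ell_k&=1+|a_k+L\check x_k|^2, & J_N&=\sum_{k=0}^N\E\ell_k,\\
f(j)&=1+\E|Le_{0,j}|^2, & J&=\limsup_N J_N/N .
\end{align*}
Under \eqref{eq:controller}, $\ell_k=1+|Le_{g_k,k}|^2$. If in addition the policy is signal independent, then $\E\ell_k=\E f(\alpha_k)$.

\begin{lemma}\label{lem:cost}
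For every policy and every controller considered above, $(N+1)\Upsilon_N\asymp J_N$. Moreover, $f(j)\asymp\sum_{i<j}\|A^i\|^2$ for $j\ge1$.
\end{lemma}
\begin{IEEEproof}
Let $\Lambda=B^\top SB+R$. The error $x_k-\check x_k$ is centered, independent of $\mathcal F_k$, and has a constant covariance $P$. Completing squares gives
\begin{align*}
(N+1)\Upsilon_N={}&\tr(SM)+(N+1)\tr(SW+L^\top\Lambda LP)\\
&+\sum_{k=0}^N\E|\Lambda^{1/2}(a_k+L\check x_k)|^2 .
\end{align*}
Since $\tr(SW)>0$, the first claim follows. For the stable matrices $\bar A=A-KCA$ and $\tilde A=A-BL$, we have
\begin{align*}
A^i&=\bar A^i+\textstyle\sum_{l<i}(A^lK)CA\bar A^{i-1-l},\\
A^iK&=\tilde A^iK+\textstyle\sum_{l<i}\tilde A^{i-1-l}B(LA^lK).
\end{align*}
Young's convolution inequality, applied twice, gives $\sum_{i<j}\|A^i\|^2\lesssim1+\sum_{i<j}\|LA^iK\|^2\asymp f(j)$. The reverse bound is immediate.
\end{IEEEproof}

If the largest dominant Jordan block has size $b$, then $f(j)$ therefore has order $1$, $j^{2b-1}$, or $j^{2b-2}\beta^j$, according as $\rho<1$, $\rho=1$, or $\rho>1$.

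Until part F, assume $\rho>1$. Choose real coordinates $(\Pi x,\Pi'x)$ that separate the dominant modes from the others, so that $\Pi A=F\Pi$ with $F\in\mathbb{R}^{r\times r}$. In the semisimple case, choose them so that $F/\rho$ is orthogonal. Define
\begin{align*}
Z_g=\sum_{t>g}F^{g-t}\Pi\xi_t,\qquad Z_g^{(u)}=F^{-u}\Pi e_{g,g+u}.
\end{align*}
The vectors $Z_g$ have a common Gaussian law, and $Z$ denotes a vector with this law. Each $Z_k$ is independent of $\mathcal F_k$, and
\begin{align}\label{eq:Z}
F^{k-g}Z_g=\Pi e_{g,k}+Z_k .
\end{align}

\begin{lemma}\label{lem:Z}
The vectors $Z$ and $Z_g^{(u)}$, $u\ge r$, have densities bounded by a constant. For $u\ge1$ and $0<x\le1+\E|Z|^2$,
\begin{align}\label{eq:ball}
\PP(|Z_g^{(u)}|^2\le x)\ge\PP(|Z|^2\le x)\asymp x^{r/2}.
\end{align}
With $\kappa_{g,k}=1+|Z_k|^2+|\Pi'e_{g,k}|^2$, there is a constant $\beta_1\in(1,\beta)$ such that $\E\kappa_{g,k}\lesssim\beta_1^{k-g}$ and
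\begin{align}\label{eq:upper}
1+|Le_{g,k}|^2\lesssim f(k-g)|Z_g|^2+\kappa_{g,k}.
\end{align}
\end{lemma}
\begin{IEEEproof}
Suppose $Z_g^{(r)}$ were degenerate. By the Cayley--Hamilton theorem, the complex row vectors $v$ with $vF^j\Pi K=0$ for all integers $j$ would form a nonzero invariant subspace. This subspace contains a left eigenvector $v$ of $F$. Then $v\Pi$ is a left eigenvector of $A-KCA$ with eigenvalue of modulus $\rho$, a contradiction. The covariance of $Z_g^{(u)}$ increases with $u$ to that of $Z$, which proves the density bound and the order in \eqref{eq:ball}.

Anderson's inequality~\cite{anderson} states that $\PP(|X+z|\le a)\le\PP(|X|\le a)$ for every centered Gaussian $X$ and fixed $z$. It gives the inequality in \eqref{eq:ball}, because $Z_g-Z_g^{(u)}$ is independent of $Z_g^{(u)}$. The remaining claims follow from \eqref{eq:Z}, from $\|F^j\|^2\lesssim f(j)$, and from the fact that the other eigenvalues have modulus below $\rho$.
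\end{IEEEproof}

Call time $k$ \emph{quiet} if $k\ge n$ and there is no delivery in $(k-n,k]$. Let $\chi_k$ be the indicator of this event. Put
\begin{align*}
Y_k=\beta^{\alpha_k}|Z_{g_k}|^2,\qquad H_t=\sum_{k=t}^N\beta^{k-t}\one\{g_k<t\}.
\end{align*}

\begin{lemma}\label{lem:lower}
In the semisimple case, every policy satisfies
\begin{align}
\sum_{k\le N}\beta^{\alpha_k}&\lesssim\sum_{k\le N}(1+\chi_k\beta^{\alpha_k})\quad\text{pathwise},\label{eq:quiet}\\
\sum_{k\le N}\E[\chi_kY_k]&\lesssim J_N .\label{eq:Y}
\end{align}
Inequality \eqref{eq:quiet} also holds if ages and quiet times are computed from any subset of the deliveries. Furthermore, there are events $\mathcal T_t\in\mathcal G_t$, determined by $(\sigma,\boldsymbol{u}_{0:t-1},\boldsymbol{\gamma}_{0:t-1})$, such that $\PP(\mathcal T_t\mid\mathcal F_t)\ge1/2$ and, for all $N$,
\begin{align}\label{eq:H}
\sum_{t\le N}\E[\one_{\mathcal T_t}H_t]\lesssim J_N .
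\end{align}
\end{lemma}
\begin{IEEEproof}
Suppose $k$ is not quiet and $\alpha_k>2n+1$. The last delivery, at a time $d\in(k-n,k]$, then has $\alpha_d>n+1$. No other delivery occurred while that packet was in service. Hence $d-1$ is quiet and $\alpha_{d-1}\ge\alpha_d\ge\alpha_k-n$. Each $d$ serves at most $n$ values of $k$, which proves \eqref{eq:quiet}. The argument applies equally to a subset of the deliveries.

If $LA^ix=0$ for all $i<n$, then $A^ix=(A-BL)^ix\to0$, so $\Pi x=0$. Consequently, $|\Pi x|^2\lesssim\sum_{i<n}|LA^ix|^2$ for all $x$. Let $k$ be quiet, $j=k-n$, and $g=g_k=g_j$. Since $A^ie_{g,j}=e_{g,j+i}-e_{j,j+i}$, identity \eqref{eq:Z} gives
\begin{align*}
Y_k=\beta^n|\Pi e_{g,j}+Z_j|^2\lesssim|Z_j|^2+\sum_{i<n}\big(\ell_{j+i}+|e_{j,j+i}|^2\big).
\end{align*}
Summing expectations proves \eqref{eq:Y}.

Let $g'_t$ be the last start before $t$, with $g'_0=-1$. If $k\ge t$ and $g_k<t$, then $g_k\in\{g_t,g'_t\}$. Define
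\begin{align*}
\mathcal T_t=\big\{|\Pi e_{g,t}+Z_t|\ge c_0\text{ for both }g\in\{g_t,g'_t\}\big\}.
\end{align*}
As $Z_t$ is independent of $\mathcal F_t$ and has a bounded density, a small $c_0$ gives $\PP(\mathcal T_t\mid\mathcal F_t)\ge1/2$. On $\mathcal T_t\cap\{g_k<t\}$ we have $Y_k\ge c_0^2\beta^{k-t}$. A sum of distinct powers of $\beta$ is at most a constant times its largest term, so
\begin{align}\label{eq:geom}
\sum_{t\le k}\beta^{k-t}\one_{\mathcal T_t}\one\{g_k<t\}\lesssim Y_k .
\end{align}
Let $k^*$ be the last $k\le N$ with $g_k<t$. At most one delivery lies in $(t,k^*]$. Thus, if $k^*\ge t+2n$, one of $k^*$ and $k^*-n$ is quiet. It follows that $H_t\lesssim1+\sum_{k=t}^N\chi_k\beta^{k-t}\one\{g_k<t\}$. Combining this with \eqref{eq:geom} and \eqref{eq:Y} proves \eqref{eq:H}.
\end{IEEEproof}

Both upper bounds use a threshold $\eta\in(0,1]$. We call a time $g$, or a packet generated at that time, \emph{durable} if $|Z_g|^2<\eta$. By \eqref{eq:ball},
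\begin{align*}
\delta:=\PP(g\text{ is durable})\lesssim\eta^{r/2}.
\end{align*}
If $g_k$ is not durable, then $\beta^{\alpha_k}\le Y_k/\eta$. Thus imitating a policy is expensive only after it delivers a durable packet.

\subsection*{B. Proof of Theorem~\ref{thm:fading}(a)}
A \emph{scenario} at time $k$ is a value of $(\sigma,\boldsymbol{u}_{0:k-1},\boldsymbol{\gamma}_{0:k-1})$. Let $\mathcal P_k$ be its conditional law under $\pi$ given $\boldsymbol{\theta}_{0:k}$. The policy $\pi'$ keeps a private scenario, which it replaces at certain times called \emph{jumps}. Time $0$ is a jump, at which the scenario is drawn from $\mathcal P_0(\cdot\mid\mathcal T_0)$.

In slot $k$, the policy $\pi'$ computes the decision of $\pi$ from its scenario and the true fading, and proceeds as follows.
\begin{itemize}
\item If the scenario's current packet was generated at or after the last jump, $\pi'$ executes the decision and appends it and the true outcome to the scenario. A delivery obtained in this way is \emph{credited}.
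\item Otherwise, $\pi'$ appends the decision and a privately simulated outcome with the correct error probability. On the true channel, it sends a new packet and ignores the result.
\end{itemize}
A jump occurs at time $k+1$ if a credited packet is delivered then and is durable in the scenario. The new scenario is drawn, independently of the past given $\boldsymbol{\theta}_{0:k+1}$, from a law $\mathcal R_{k+1}$ that we now define.

Let $\mathcal Q_k^-$ and $\mathcal Q_k$ be the conditional laws, given $\boldsymbol{\theta}_{0:k}$, of the scenario before and after a possible jump at time $k$. We construct $\mathcal R_k$ inductively so that, as measures,
\begin{align}\label{eq:dom}
\mathcal Q_k^-\le4\mathcal P_k,\qquad\mathcal Q_k\le4\mathcal P_k,\qquad\mathcal R_k\le4\,\one_{\mathcal T_k}\mathcal P_k .
\end{align}
Initially $\mathcal Q_0\le2\mathcal P_0$. Suppose $\mathcal Q_{k-1}\le4\mathcal P_{k-1}$. In both cases above, the scenario is extended by the same kernel as under $\pi$. In both systems, $\theta_k$ is conditionally independent of the extended scenario given $\boldsymbol{\theta}_{0:k-1}$. Hence $\mathcal Q_k^-\le4\mathcal P_k$.

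The nonnegative measure $\one_{\mathcal T_k}(4\mathcal P_k-\mathcal Q_k^-)$ has mass at least $4\cdot\frac12-1=1$. Let $\mathcal R_k$ be its normalization. Then $\mathcal R_k\le\one_{\mathcal T_k}(4\mathcal P_k-\mathcal Q_k^-)$ and $\mathcal Q_k\le\mathcal Q_k^-+\mathcal R_k\le4\mathcal P_k$. This proves \eqref{eq:dom} and completes the definition of $\pi'$, which is signal independent.

Let $\bar\alpha_k$ and $\bar\chi_k$ be computed from the credited deliveries. The true age is at most $\bar\alpha_k$. By Lemma~\ref{lem:cost} and \eqref{eq:quiet},
\begin{align*}
J_N(\pi')\lesssim N+1+\sum_{k\le N}\E[\bar\chi_k\beta^{\bar\alpha_k}].
\end{align*}
We split the last sum according to the value of $g_k$ in the current scenario. Let $t$ be the last jump at or before $k$.

If $g_k\ge t$, then packet $g_k$ was credited and is not durable. The quantities $\bar\alpha_k,\bar\chi_k$ then equal the scenario's $\alpha_k,\chi_k$. By \eqref{eq:dom} and \eqref{eq:Y}, these terms contribute at most
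\begin{align*}
\frac4\eta\sum_{k\le N}\E_\pi[\chi_kY_k]\lesssim\frac{J_N(\pi)}{\eta}.
\end{align*}

If $g_k<t$, then $\bar\alpha_k=k-t+\bar\alpha_t$. A jump at $t\ge1$ with $\bar\alpha_t=s$ requires $t-s$ to be durable in the old scenario. By \eqref{eq:dom}, this has conditional probability at most $4\delta$ given $\boldsymbol{\theta}_{0:t}$. The new scenario is drawn independently from $\mathcal R_t$. It evolves as under $\pi$, with no further jump, as long as $g_k<t$. These terms therefore contribute at most
\begin{align*}
2\beta\E_\pi[\one_{\mathcal T_0}H_0]+16\delta\sum_{s=1}^{\omega}\beta^s\sum_{t=1}^N\E_\pi[\one_{\mathcal T_t}H_t],
\end{align*}
which is $\lesssim(1+\delta\beta^\omega)J_N(\pi)$ by \eqref{eq:H}.

Altogether, $J_N(\pi')\lesssim(\eta^{-1}+\eta^{r/2}\beta^\omega)J_N(\pi)$. Taking $\eta=\beta^{-2\omega/(r+2)}$ proves the claim. \hfill$\blacksquare$

\subsection*{C. Proof of Theorem~\ref{thm:fading}(b)}
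Since $G\ge1$, we may assume $\omega\ge2$. Put $\Delta=\omega-1$ and $m=1+\lceil\beta^{r\Delta/(r+2)}\rceil$, and let $T\ge4\Delta$ be an integer. We use three kinds of slots. In a \emph{clear} slot every packet is decoded. In a \emph{weak} slot a packet is decoded exactly when it is in its $\omega$th attempt. In a \emph{blocked} slot nothing is decoded. All three error profiles are nonincreasing.

Time is divided into frames of $(2m+2)\Delta+T$ slots. Each frame has an independent variable $I$, uniform on $\{4,\dots,2m+2\}$. Relative to the frame, slot $0$ and all slots from $I\Delta+T$ on are clear. The slots $j\Delta$ with $3\le j\le\min\{2m,I-1\}$ are weak, and the others are blocked. The fading state consists of the position in the frame and, from slot $I\Delta$ on, the value of $I$. This is a finite Markov chain.

Call the packet generated at time $i\Delta$ packet $i$. Only packet $i$ can be decoded in the weak slot $(i+1)\Delta$. Decoding it prevents the generation of packet $i+1$.

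\emph{Signal-independent policies.} Fix the seed and the earlier frames. Let $\mathcal D\subseteq\{2,\dots,2m-1\}$ be the set of packets decoded in weak slots when $I=2m+2$. It contains no two consecutive integers. If it met each pair $\{i,i+1\}$ with $1\le i\le2m-1$, it would contain $2,4,\dots,2m$, which is impossible. Hence some $j\in\{4,\dots,2m+2\}$ has $j-3,j-2\notin\mathcal D$.

When $I=j$, the policy acts in the same way before slot $j\Delta$, so the age at time $j\Delta+T$ is at least $T+4\Delta$. The expected sum of $\ell_k$ per frame is therefore
\begin{align}\label{eq:blindframe}
\gtrsim f(T)\,\beta^{4\Delta}/m .
\end{align}

\emph{A signal-dependent policy.} The variables $X_l=|Z_{2l\Delta}^{(2\Delta)}|^2$, $0\le l<m$, are i.i.d., and $X_l$ is known at time $(2l+2)\Delta$. The least expected value obtainable by stopping among $j$ of them satisfies $\mu_1=\E X_0\le\E|Z|^2$ and $\mu_{j+1}=\E\min\{X_0,\mu_j\}$. By \eqref{eq:ball},
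\begin{align*}
\mu_j-\mu_{j+1}\ge\tfrac12\mu_j\PP(X_0\le\mu_j/2)\gtrsim\mu_j^{1+r/2}.
\end{align*}
By convexity, $\mu_{j+1}^{-r/2}-\mu_j^{-r/2}\gtrsim1$, so $\mu_m\lesssim m^{-2/r}$. Let $l^*$ be the optimal stopping index. It depends only on the signal, and \eqref{eq:Z} gives
\begin{align*}
\E|Z_{2l^*\Delta}|^2=\mu_m+\E|F^{-2\Delta}Z|^2\lesssim m^{-2/r},
\end{align*}
because $\|F^{-2\Delta}\|^2\lesssim\Delta^{2n}\beta^{-2\Delta}\lesssim m^{-2/r}$.

Before slot $I\Delta$, the policy retransmits the packets $2,4,\dots,2l^*$ and then $2l^*+3,2l^*+5,\dots,2m-1$ until they are decoded. In every other slot it sends a new packet. This rule is causal. Let $g$ be the generation time of the decoder's packet at time $I\Delta$. Then $g/\Delta\in\{I-3,I-2\}$, except when $I=2l^*+4$, in which case $g=2l^*\Delta$. As $I$ is independent of the signal,
\begin{align*}
\E[\beta^{I\Delta-g}|Z_g|^2]\lesssim\beta^{3\Delta}+\beta^{4\Delta}m^{-1-2/r}\lesssim\beta^{3\Delta}.
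\end{align*}

By \eqref{eq:upper}, the expected sum of $\ell_k$ per frame is $\lesssim f(T)\beta^{3\Delta}+c'\beta_1^T$, where $c'$ depends on $\omega$ but not on $T$. For large $T$ the first term dominates. Comparing with \eqref{eq:blindframe} gives $G\gtrsim\beta^\Delta/m\asymp\beta^{2\omega/(r+2)}$. \hfill$\blacksquare$

\subsection*{D. Proof of the Upper Bound in Theorem~\ref{thm:static}}
By Theorem~\ref{thm:fading}(a), we may assume $\omega\ge n$ and $\beta^\omega\ge2$. Fix a static channel and a policy $\pi$ with $J<\infty$. It suffices to find a signal-independent policy whose long-run average of $\E\beta^{\alpha_k}$ is $\lesssim\omega^{2/r}J$. In this part, the cost of a signal-independent policy means $\beta^{\alpha_k}$ per slot.

\emph{Step 1: Properties of the channel.} The \emph{persistent} policy abandons a packet only after $\omega$ failures. Let $q(j)$ be its probability of $j$ consecutive failures from a start. For every policy and every start $t$,
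\begin{align}\label{eq:q}
\PP(\text{no delivery in }(t,t+j]\mid\mathcal G_t)\ge q(j).
\end{align}
Indeed, the left side is a product of $j$ factors $\lambda(s)$. If the successive packets occupy $l_1,l_2,\dots\le\omega$ of these slots, the number of factors with $s\ge i$ is $\sum_p(l_p-i)^+$. By convexity, the persistent policy maximizes this number for every $i$. Since $\lambda$ is nonincreasing, \eqref{eq:q} follows.

In particular, $\PP(\alpha_k>j)\ge q(j)$ for $j\le k$. By Theorem~\ref{thm:fading}(a), some signal-independent policy has finite cost. Hence
\begin{align*}
\Psi:=\sum_{j\ge0}\beta^jq(j)<\infty,
\end{align*}
and so $q(\omega)<\beta^{-\omega}\le1/2$. From a start with age $\alpha$, the persistent policy has expected cost $\beta^\alpha\Psi$ until the next delivery. Its average cost is thus at most $\beta^\omega\Psi$. Fix $j_0$ with $\sum_{j\le j_0}\beta^jq(j)\ge\Psi/2$.

Suppose $q(n)\le\beta^{-n}/2$. Abandoning each packet after $n$ attempts gives $\PP(\alpha_k>(j+1)n)\le q(n)^j$, hence cost $\lesssim1\le J$, and we are done. So assume $q(n)>\beta^{-n}/2$. If $d$ is zero or a delivery time, then by \eqref{eq:q}, with conditional probability at least $q(n)$, time $d+n$ is quiet and $Y_{d+n}=\beta^nY_d$. Every time $k$ that is not quiet satisfies $Y_k\le\beta^nY_d$ for such a $d\in(k-n,k]$. Hence \eqref{eq:Y} gives
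\begin{align}\label{eq:allY}
\sum_{k\le N}\E Y_k\lesssim J_{N+n}.
\end{align}

Let $m\le\omega$ be the least integer with $q(m)\le1/2$. A delivery is \emph{early} if the packet needed at most $m$ attempts, and \emph{late} otherwise. A packet that is allowed more than $m$ attempts is at least as likely to be delivered early as late. Thus, at every start $t$,
\begin{align}\label{eq:late}
\PP(\text{a next delivery occurs and is late}\mid\mathcal G_t)\le1/2 .
\end{align}
We also have
\begin{align}\label{eq:anchor}
\PP(\text{some start in }[t,t+2\omega)\text{ has age}\ge m\mid\mathcal G_t)\ge1/4 .
\end{align}
This is trivial for $m=1$. For $m\ge2$, consider the packet that occupies slot $t+m-2$ if all earlier attempts fail. With probability at least $q(m-1)^2>1/4$, the packets preceding it from time $t$ on all fail, and it is not delivered within $m-1$ attempts. The next start then has age at least $m$, whether this packet is delivered or abandoned.

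\emph{Step 2: The cost of avoiding durable packets.} Early deliveries cut time into half-open intervals, called \emph{excursions}. Let $h(\alpha)$ be the infimum, over signal-independent policies, of the expected cost from a start with age $\alpha$ until just before the next early delivery. The function $h$ is nondecreasing. The persistent policy and \eqref{eq:late} give
\begin{align}\label{eq:h}
h(\alpha)\le(\beta^\alpha+\beta^\omega)\Psi .
\end{align}
Under $\pi$, call a start $k$ \emph{active} if $g_k$ is not durable. Define
\begin{align*}
\phi_k&=\beta^{\alpha_k}\one\{g_k\text{ is not durable}\}\le Y_k/\eta,\\
\psi_k&=h(\alpha_k)\one\{k\text{ is an active start},\ \alpha_k\le\omega,\ k\text{ is durable}\}.
\end{align*}
For a horizon $N$, put $N'=N+\omega+j_0$ and
\begin{align*}
\Omega=h(\omega)+\sum_{k\le N'}\E[4\phi_k+\psi_k]<\infty .
\end{align*}
Let $t_1,t_2,\dots$ be $(\mathcal G_k)$-stopping times which, when finite, are active starts in $[0,N]$ lying in distinct excursions. We claim that
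\begin{align}\label{eq:pack}
\sum_i\E\big[h(\alpha_{t_i})\one\{t_i<\infty\}\big]\le\Omega .
\end{align}

To see this, fix $\sigma$ and the history at $t_i$. Follow $\pi$ until the excursion ends or, if sooner, until the first start $t\ge t_i$ that has age above $\omega$, is durable, or exceeds $N$. At $t$, switch to a policy that nearly attains $h(\alpha_t)$. This is a competitor in the definition of $h(\alpha_{t_i})$. Before the switch its cost per slot is $\phi_k$. If the switch occurs, then $t$ is active, $t\le N+\omega$, and there are three cases.
\begin{itemize}
\item If $\alpha_t>\omega$, then $h(\alpha_t)\le2\beta^{\alpha_t}\Psi$ by \eqref{eq:h}. By \eqref{eq:q}, this is at most the conditional expectation of $\sum4\phi_k$ over the times in $[t,t+j_0]$ before the next delivery.
\item If $\alpha_t\le\omega$ and $t$ is durable, then $h(\alpha_t)=\psi_t$.
\item Otherwise $h(\alpha_t)\le h(\omega)$, and the excursion contains time $N$.
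\end{itemize}
All charged times lie in the excursion of $t_i$, and only one excursion contains $N$. Summing over $i$ proves \eqref{eq:pack}.

Two starts with the same age are separated by a delivery. By \eqref{eq:late}, once an excursion has an active start of age $\alpha$, the conditional expected number of such starts in it is at most two. For each $\alpha\le\omega$, apply \eqref{eq:pack} to the first such start of each excursion. This gives
\begin{align}\label{eq:levels}
\sum_{k\le N}\E\big[h(\alpha_k)\one\{k\text{ is an active start},\ \alpha_k\le\omega\}\big]\le2\omega\Omega .
\end{align}

For every vector $x$ and radius $a$,
\begin{align*}
\PP(|x+Z|\ge a,\ |Z|^2<\eta)&\le\delta\,\one\{a\le|x|+1\}\\
&\le c_1\delta\,\PP(|x+Z|\ge a),
\end{align*}
where $1/c_1=\inf_{|v|=1}\PP(v^\top Z\ge1)>0$. Apply this conditionally on $\mathcal F_k$, with $x=\Pi e_{g_k,k}$ and $a=\sqrt\eta\,\rho^{\alpha_k}$. By \eqref{eq:Z} and \eqref{eq:levels}, we obtain $\sum_{k\le N}\E\psi_k\le2c_1\delta\omega\Omega$.

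Now choose $\eta\asymp\omega^{-2/r}$ so small that $\delta\omega\le\min\{1/(4c_1),1/48\}$. The last sum is then at most $\Omega/2$. Since $\psi_k\le h(\omega)$, the definition of $\Omega$ and \eqref{eq:allY} yield
\begin{align}\label{eq:Omega}
\Omega\lesssim\omega^{2/r}J_{N'+n}+(\omega+j_0+1)h(\omega).
\end{align}

\emph{Step 3: Construction of the policy.} A \emph{block} begins at a start with age $m$, and ends just before the first early delivery that occurs at least $\omega$ slots later. Let $\Gamma$ be the infimum of the expected cost of a block over signal-independent policies. The age at an early delivery is at most $m$, so blocks can be repeated. This achieves an average cost of at most $2\Gamma/\omega$.

Take $N=6\omega(N_0+1)$. For $0\le b<6\omega N_0$, let $\tau_b$ be the first start at or after $b+\omega$, and put $p_b=\PP(g_{\tau_b}\ge b)$.

Suppose first that the average of the $p_b$ is below $1/4$. Using horizon $N'$ in $H_b$, inequality \eqref{eq:q} at $\tau_b$ gives
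\begin{align*}
\E[\one_{\mathcal T_b}H_b]\ge(\tfrac12-p_b)\,\beta^\omega\Psi/2 .
\end{align*}
By \eqref{eq:H},
\begin{align}\label{eq:caseA}
\omega N_0\,\beta^\omega\Psi\lesssim J_{N'} .
\end{align}

Otherwise, some residue class modulo $6\omega$ gives $N_0$ disjoint windows $[b,b+6\omega)$ on which the $p_b$ average at least $1/4$. Call such a window \emph{usable} if it contains no durable time, $g_{\tau_b}\ge b$, and some start in $[\tau_b,\tau_b+2\omega)$ has age at least $m$. Let $t$ be the first such start, and let $t'$ be the first start at or after $t+\omega$. Both lie in the window, and usability is determined by $\mathcal G_t$. By \eqref{eq:anchor}, a window is usable with probability at least $(p_b-6\omega\delta)/4$. The expected number of usable windows is therefore at least $N_0/32$.

In a usable window, $g_k$ is not durable for $t\le k\le t'$. A block can imitate $\pi$ from $t$ to $t'$, with $\sigma$ fixed, and then nearly attain $h$. Its ages up to $t'$ do not exceed those of $\pi$. Hence
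\begin{align}\label{eq:block}
\Gamma\le\E\Big[\sum_{k=t}^{t'-1}\phi_k+h(\alpha_{t'})\,\Big|\,\mathcal G_t\Big].
\end{align}

Select the first usable window. Thereafter, select a usable window if an early delivery has occurred after the time $t'$ of the last selected window and no later than its own time $t$. Every usable window contains a delivery in $(b,t]$. Thus skipping $j$ usable windows in a row requires $j$ consecutive late deliveries, which has conditional probability at most $2^{-j}$ by \eqref{eq:late}. The expected number of selected windows is therefore at least $N_0/64$. Their times $t'$ are active starts in distinct excursions. Summing \eqref{eq:block} over them and using \eqref{eq:pack} gives
\begin{align}\label{eq:caseB}
N_0\Gamma/64\le2\Omega .
\end{align}

For each $N_0$, either \eqref{eq:caseA} or \eqref{eq:caseB} holds. Divide by $\omega N_0$, use \eqref{eq:Omega}, and let $N_0\to\infty$. We obtain $\min\{\beta^\omega\Psi,\Gamma/\omega\}\lesssim\omega^{2/r}J$. So the persistent policy or the block policy has the required cost. \hfill$\blacksquare$

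\subsection*{E. Proof of the Lower Bound in Theorem~\ref{thm:static}}
We first show how well an encoder with a single buffer can search.

\begin{lemma}\label{lem:search}
In the semisimple case, let $1\le T<\omega$, and suppose that the first $T$ attempts of every packet fail surely. From any start, the encoder can within $T$ slots settle causally on a packet whose generation time $g$ satisfies $\E|Z_g|^2\lesssim T^{-2/r}$.
\end{lemma}
\begin{IEEEproof}
A \emph{trial at level} $u\ge1$ starts a packet at some time $g$. It abandons the packet at the first time $g+s$, $1\le s<u$, with $|\Pi e_{g,g+s}|>1+c_2s$. If the packet survives until $g+u$, it is accepted when $|\Pi e_{g,g+u}|\le1$ and abandoned otherwise. By the density bound in Lemma~\ref{lem:Z}, the mean length of a trial is
\begin{align*}
\lesssim1+\sum_{s\ge r}\big((1+c_2s)\rho^{-s}\big)^r\lesssim1 .
\end{align*}

We have $\Pi e_{g,g+s}=F^{s-u}\Pi e_{g,g+u}-Z_{g+s}^{(u-s)}$. By Chebyshev's inequality, we can fix $c_2$ so that the event $\{|Z_{g+s}^{(u-s)}|\le c_2s\text{ for }1\le s<u\}$ has probability at least $1/2$. The Gaussian correlation inequality~\cite{royen} states that two closed symmetric convex sets are nonnegatively correlated under any centered Gaussian law. Together with \eqref{eq:ball}, it shows that a trial accepts with probability at least $\frac12\PP(|\Pi e_{g,g+u}|\le1)\gtrsim\rho^{-ru}$.

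Successive trials are i.i.d. By Wald's identity, the mean time to acceptance is $\lesssim\rho^{ru}$. Let \emph{stage} $u$ run trials at level $u$ for at most $\lceil c_3\rho^{ru}\rceil$ slots. By Markov's inequality, $c_3$ can be chosen so that the stage fails with probability at most $1/(2\beta)$.

Run stages $u_0,u_0-1,\dots,1$ until one accepts, and take a new packet if none does. Choose $u_0\ge0$ as large as the time $T$ permits, so that $\rho^{ru_0}\gtrsim T$. Given acceptance at level $u$, identity \eqref{eq:Z} bounds the conditional mean of $|Z_g|^2$ by $\beta^{-u}(1+\E|Z|^2)$. Therefore
\begin{align*}
\E|Z_g|^2\lesssim\sum_{j=0}^{u_0}(2\beta)^{-j}\beta^{j-u_0}\lesssim\beta^{-u_0}\lesssim T^{-2/r},
\end{align*}
as claimed.
\end{IEEEproof}

We may assume $\omega\ge8$. Put $D=\lceil\omega/2\rceil$ and $p=\omega-D$, and take
\begin{align*}
\lambda(s)=\begin{cases}1,&s<D-1,\\ 1/\rho,&D-1\le s<\omega-1,\\ 0,&s=\omega-1.\end{cases}
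\end{align*}
The number $s$ of attempts that a packet needs lies in $[D,\omega]$, and $\PP(s\ge D+j)=\rho^{-j}$ for $0\le j\le p$. Thus
\begin{align*}
\E\beta^s\asymp\Phi:=\beta^D\rho^p=\beta^\omega\rho^{-p}.
\end{align*}

\emph{Signal-independent policies.} From time $D$ on, the age is always at least $D$. After a start $t\ge D$, consider the first packet that is kept for at least $D$ slots or that occupies slot $t+\omega-1$. The packets before it fail surely. With probability at least $\rho^{-p}$, it is not delivered before its $\omega$th attempt. The next start then occurs by time $t+2\omega$ and has age at least $\omega$, whether the packet is delivered or abandoned.

By \eqref{eq:q}, the following $\omega-1$ slots all fail with probability at least $\rho^{-p}$. Hence every window of $4\omega$ slots after time $D$ contains an age of at least $2\omega-1$ with probability at least $\rho^{-2p}$. This gives $J\gtrsim\Phi^2/\omega$.

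\emph{A signal-dependent policy.} Put $T=\lfloor p/4\rfloor\le D-1$. After a delivery that took at most $D+p/2$ attempts, run the search of Lemma~\ref{lem:search}. After any other delivery, and at time $0$, take a new packet immediately. In both cases, retransmit the chosen packet until it is delivered.

Let $t_i$ and $s_i$ be the generation time and the number of attempts of the $i$th delivered packet. The $s_i$ are i.i.d.\ and independent of $\sigma$, while $t_i$ is a function of $\sigma,s_1,\dots,s_{i-1}$. For $i\ge2$,
\begin{align*}
\E|Z_{t_i}|^2&\lesssim T^{-2/r}+\rho^{-p/2}\lesssim\omega^{-2/r},\\
\E\kappa_{t_i,t_i+j}&\lesssim\omega\beta_1^j .
\end{align*}
The second bound holds because $t_i$ is one of the $T+1$ times beginning at the previous delivery, which is a stopping time.

While packet $i$ is the decoder's newest packet, its age is at most
\begin{align*}
b_i=s_i+T\one\{s_i\le D+p/2\}+s_{i+1}.
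\end{align*}
This variable is independent of $(\sigma,t_i)$ and is at least $\omega$. Moreover, $\E[\beta^{s+T}\one\{s\le D+p/2\}]\lesssim\beta^D\rho^{p/2}\beta^T\le\Phi$, so $\E\beta^{b_i}\lesssim\Phi^2$. By \eqref{eq:upper}, the expected sum of $\ell_k$ over this period is
\begin{align*}
\lesssim\big(\omega^{-2/r}+\omega(\beta_1/\beta)^\omega\big)\E\beta^{b_i}\lesssim\omega^{-2/r}\Phi^2 .
\end{align*}
Deliveries are at least $D$ slots apart, so $J\lesssim\omega^{-2/r}\Phi^2/\omega$. Hence $G\gtrsim\omega^{2/r}$. \hfill$\blacksquare$

\subsection*{F. Proof of Theorem~\ref{thm:stable}}
Let $\pi'$ simulate the given policy and controller on a private copy of $\sigma$, using the true fading and channel outcomes. The ages then have the same law in both systems, and $J_N(\pi')=\sum_{k\le N}\E f(\alpha_k)$. By Lemma~\ref{lem:cost}, $f(j)\asymp j^{p-1}$ for an integer $p\ge1$ that depends only on $A$.

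The deliveries cut $\{0,\dots,N\}$ into cycles of lengths $T_0,T_1,\dots$. In cycle $i$, the age is at most $T_{i-1}+T_i$, with $T_{-1}=1$. Hence $J_N(\pi')\lesssim\E\sum_iT_i^p$. It suffices to prove, for a cycle of the original system with beginning $d$ and length $T$, that
\begin{align}\label{eq:cycle}
\E T^p\lesssim\E\sum_{l<T}\ell_{d+l}.
\end{align}
Here and below, we condition on the seeds, on the innovations up to $d$, and on all channel randomness. The latter consists of the fading path and of independent uniform variables that decide the outcomes.

During the cycle, the controller receives nothing that depends on the new innovations. Thus $a_{d+l}+L\check x_{d+l}=Le_{d,d+l}+z_l$ for $l<T$, where the vectors $z_l$ are fixed by the conditioning. For $j=1,2,4,\dots$, put
\begin{align*}
\Xi_j=\sum_{l=j}^{2j-1}\big(1+|Le_{d,d+l}+z_l|^2\big).
\end{align*}
This amount is paid in full if $T\ge2j$. Given also the innovations up to $d+j$, the event $\{T\ge j\}$ is determined, and $\Xi_j=j+|X+z|^2$. Here $z$ is fixed, $X$ is centered Gaussian, and $j+\E|X|^2=\sum_{l<j}f(l)\ge c_4j^p$.

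For $t>0$, diagonalizing the covariance of $X$ gives $\E e^{-t|X+z|^2}\le(1+2t\E|X|^2)^{-1/2}$. If $X\ne0$, Markov's inequality with $t=1/(2\epsilon\E|X|^2)$ yields $\PP(|X+z|^2\le\epsilon\E|X|^2)\le\sqrt{e\epsilon}$. So, for $\epsilon\in(0,1)$, the conditional probability that $\Xi_j<c_4\epsilon j^p$ is at most $\sqrt{e\epsilon}$. This is also true if $X=0$. Consequently,
\begin{align*}
\E[\Xi_j\one\{T\ge2j\}]\ge c_4\epsilon j^p\big(\PP(T\ge2j)-\sqrt{e\epsilon}\,\PP(T\ge j)\big).
\end{align*}

Let $U=\sum_jj^p\PP(T\ge j)$, summed over powers of two. It is finite because $T\le N+1$. Take $\sqrt{e\epsilon}=2^{-p-1}$ and sum over $j$. The expected cost of the cycle is then at least $c_4\epsilon\,2^{-p-1}(U-2)$. It is also at least one. Since $\E T^p\le2^pU$, inequality \eqref{eq:cycle} follows. \hfill$\blacksquare$

\end{document}
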